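\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Corr}{\mathrm{Corr}}

\title{Phase Transitions for Hidden Community Recovery\\ with General Weight Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hidden community problem, the entries of a symmetric $n\times n$ array follow a law $P$ on an unknown block of about $k$ indices and a law $Q$ elsewhere. The task is to locate the block. The statistical limit is understood for broad classes of pairs $(P,Q)$. The computational limit has been identified mainly for Gaussian-like and Bernoulli weights, where it takes different forms. Which feature of $(P,Q)$ sets the cost of recovery in general has remained open.

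We answer this question with a family of signal-to-noise ratios $\Delta_\alpha$, $1\le\alpha\le 2$, built from a truncated R\'enyi-type divergence of order $\alpha$. Writing $D_\alpha=n(k/n)^\alpha$, we prove that:\\
1- For every $(P,Q)$, the block can be recovered exactly in time $\exp(\tilde O(\lceil D_\alpha\rceil))$ once $\Delta_\alpha\gtrsim\log^5 n$;\\
2- Estimators of coordinate degree $D_\alpha$ fail when $\Delta_\alpha$ is small, provided that few entries of the block have likelihood ratio above $n/k$. An example shows that such a proviso is needed.\\
The order $\alpha$ thus indexes the running time, and polynomial time corresponds to $\alpha=2\wedge\frac{\log n}{\log(n/k)}$. As consequences, we obtain matching time and degree exponents in the hard phase of sparse planted dense subgraph, and a sharp constant for Gaussian submatrix localization with missing entries.
\end{abstract}

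\section{Introduction}

Many unsupervised learning tasks amount to finding a small group of items whose pairwise measurements are atypical. The measurements may be links, counts, correlations or ratings, and many of them may be missing. A standard model for such data is the \emph{hidden community model}~\cite{DM15,HWX17}. About $k$ of the $n$ items form a community. The measurement on a pair has law $P$ if both items are members, and law $Q$ otherwise. Gaussian laws give submatrix localization, and Bernoulli laws give planted dense subgraph. Hajek, Wu and Xu~\cite{HWX17} determined, under mild assumptions on $(P,Q)$, when recovery is possible with unlimited computation. The corresponding question for efficient algorithms was left open.

Two families of weights have been studied in detail. For $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ with $\mu\le1$, thresholding the row sums succeeds, up to logarithmic factors, when
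\begin{equation}\label{eq:chi2}
\frac{k^2}{n}\,\chi^2(P\|Q)\gg 1 .
\end{equation}
Below this threshold, and down to the statistical limit, time $\exp(\tilde O(\mu^{-2}))$ suffices~\cite{DKWB24}. Low-degree lower bounds were proved by Schramm and Wein~\cite{SW22}, and with the matching degree by Sohn and Wein~\cite{SW25}. Sparse Bernoulli weights behave differently. For $P=\mathrm{Ber}(n^{-a})$, $Q=\mathrm{Ber}(n^{-b})$ and $k=n^y$ with $a<b<1$ and $y<1/2$, the algorithm of Bhaskara, Charikar, Chlamt\'a\v{c}, Feige and Vijayaraghavan~\cite{BCCFV10} runs in polynomial time and succeeds under the log-density condition
\begin{equation}\label{eq:logdensity}
a<yb ,
\end{equation}
which can hold when~\eqref{eq:chi2} does not. Low-degree evidence for its optimality is given in~\cite{DMW25,SW25}.

The results available for general weights are universality theorems: they give conditions under which $(P,Q)$ behaves like a Gaussian pair. For weak signals, only the Fisher information of the channel matters~\cite{LKZ15,Kun24a}. For testing with a bounded number of equally likely labels, the known low-degree bounds depend on a $\chi^2$-type quantity~\cite{Kun24b}. Brennan, Bresler and Huleihel~\cite{BBH19} showed, by reduction from planted clique, that the Gaussian phase diagram for detection persists under tail conditions on the log-likelihood ratio. Sparse Bernoulli pairs violate these conditions, and they asked which other phase diagrams can occur.

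We address this question for recovery, with low-degree functions as the model of computation for lower bounds. Put $K=n/k$ and, for $\alpha\in[1,2]$,
\begin{equation}\label{eq:Delta:intro}
D_\alpha=\frac{n}{K^{\alpha}},\qquad
\Delta_\alpha=D_\alpha\int\frac{(dP-dQ)^2}{dP\vee dQ}\left(K\wedge\Big(1\vee\frac{dP}{dQ}\Big)\right)^{\alpha-1}.
\end{equation}
At $\alpha=1$ this is of the order of $k$ times the squared Hellinger distance. At $\alpha=2$ it is a truncated form of the left side of~\eqref{eq:chi2}. We prove two results.
\begin{enumerate}
\item If $\Delta_\alpha\gtrsim\log^5n$, the community can be recovered exactly in time $\exp(\tilde O(\lceil D_\alpha\rceil))$. No assumption is made on $(P,Q)$.
\item If $\Delta_\alpha=o(1)$ and $k=o(n)$, estimators of coordinate degree $D_\alpha$ are asymptotically no better than a constant. This holds whenever the expected number of community entries with $dP/dQ>K$ is $o(D_\alpha)$.
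\end{enumerate}
The polynomial-time threshold is therefore set by the divergence of order $2\wedge\log_K n$. Conditions~\eqref{eq:chi2} and~\eqref{eq:logdensity} are two instances of this rule. For $k\ll\sqrt n$ the order varies with $k$, so no single divergence describes the computational limit.

Our algorithm builds on two earlier constructions. It counts a version of the caterpillars of~\cite{BCCFV10}, where the idea of replacing each leaf by a guessed set of vertices also appears. Its analysis follows Carpentier, Giraud and Verzelen~\cite{CGV25}, who control the variance of a motif count through an edge inequality obtained from evenly spread ``fastener'' edges, and then apply a median of means. Our lower bound uses the duality method of~\cite{SW25}. The main new ingredient is a dual certificate that places the densest part of each graph inside the community and the rest outside. This produces the orders $\alpha<2$, and it loses only a constant factor per edge, which is what gives the right degree.

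\paragraph{Organisation and notation.}
Section~\ref{sec:setting} defines the model and explains the form of~\eqref{eq:Delta:intro}. Section~\ref{sec:main} presents the motif and the results, which are proved in Sections~\ref{sec:upper}--\ref{sec:cor}. Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, and $\wedge$, $\vee$ for minimum and maximum. The letters $c,C,C'$ denote positive numerical constants, and $\tilde O$ hides powers of $\log n$. A graph $T$ is identified with its edge set, and $V(T)$ is the set of endpoints of its edges.

\section{Setting and goal}\label{sec:setting}

\subsection{Hidden community model and low-degree estimation}

\paragraph{Hidden community model.}
Let $1\le k\le n/2$, $\tau=k/n$ and $K=1/\tau$. Let $P,Q$ be probability measures on an arbitrary measurable space. The data are generated in two steps:
\begin{enumerate}
\item $\theta_1,\dots,\theta_n$ are independent $\mathrm{Ber}(\tau)$ variables, and the community is $\cC=\{i:\theta_i=1\}$;
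\item given $\theta$, the entries $Y_{ij}=Y_{ji}$, $i<j$, are independent, with law $P$ if $\theta_i\theta_j=1$ and $Q$ otherwise.
\end{enumerate}
We write $p,q$ for the densities with respect to $P+Q$, and all integrals are against this measure. We set $p/q=\infty$ where $q=0$. The parameters $k,P,Q$ are known and may depend on $n$. Running times count arithmetic operations and evaluations of $p$ and $q$. Constants that depend only on the parameters are precomputed.

\paragraph{Low-degree estimation.}
A function of $Y$ has \emph{coordinate degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ entries~\cite{Hop18,Kun24a}. This class contains the polynomials of degree $D$ in arbitrary bounded entrywise features. Following~\cite{SW22}, define
\[
\Corr_D=\sup_f\frac{\E[\theta_1f(Y)]}{\sqrt{\E[f(Y)^2]}},\qquad\text{so that}\qquad \inf_f\E[(f(Y)-\theta_1)^2]=\tau-\Corr_D^2,
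\]
where $f$ ranges over this class. We say that \emph{degree $D$ fails} if $\Corr_D^2=o(\tau)$. In that case the best estimator in the class is asymptotically no better than $f=0$. The low-degree heuristic reads this as evidence that time $\exp(D/\mathrm{polylog}\,n)$ is necessary. This reading is conjectural, and our lower bounds are theorems about $\Corr_D$ only.

\subsection{A family of signal-to-noise ratios}

For $\alpha\in[1,2]$ and $B\ge1$, let
\[
I_\alpha(B)=\int\frac{(p-q)^2}{p\vee q}\Big(B\wedge\big(1\vee \tfrac pq\big)\Big)^{\alpha-1},\qquad
\Delta_\alpha=D_\alpha I_\alpha(K),\qquad \bar\Delta_\alpha=D_\alpha I_\alpha(K^2).
\]
For fixed $\alpha>1$, the untruncated quantity $I_\alpha(\infty)$ is within constant factors of $\int p^\alpha q^{1-\alpha}-1$, which explains the link with R\'enyi divergences. Since $D_\alpha K^{\alpha-1}=k$, the map $\alpha\mapsto\Delta_\alpha$ is nonincreasing, and $\Delta_\alpha\le 2k\le n$.

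Let $\pi=P(p>Kq)$. On the set $\{p>Kq\}$ we have $p/4\le(p-q)^2/p\le p$. Hence
\begin{equation}\label{eq:compare}
\frac{k\pi}{4}\le\Delta_\alpha\le\bar\Delta_\alpha\le\Delta_\alpha+\frac{k^2\pi}{D_\alpha}.
\end{equation}
In particular, $\Delta_\alpha=\bar\Delta_\alpha$ when the likelihood ratio is bounded by $K$.

The following heuristic, which the proofs do not use, explains why $\alpha$ should be tied to the running time. Suppose that one outcome, called an edge, has probability $\lambda$ under $P$ and $\lambda/L$ under $Q$. In time about $n^D$ one can examine all subgraphs with $D$ vertices and $rD$ edges. Their expected numbers in the community and in the noise are roughly
\[
\Big[\frac kD(D\lambda)^r\Big]^D\qquad\text{and}\qquad\Big[\frac nD\Big(\frac{D\lambda}{L}\Big)^r\Big]^D .
\]
The first count dominates as soon as $L^r\ge K$. Take $L^r=K$ and $D=D_\alpha$. Then $k/D=L^{r(\alpha-1)}$, so such subgraphs exist in the community when $D_\alpha\lambda L^{\alpha-1}>1$. Summing $\lambda L^{\alpha-1}$ over the outcomes leads to $\Delta_\alpha$. Our goal is to show that this prediction is attained, and that low-degree functions cannot improve on it by combining different outcomes.

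\section{Main Results}\label{sec:main}

\subsection{Construction of the path with fasteners}

Fix an integer $\ell\ge1$ and a number $r\ge1$ such that $r\ell$ is an integer. The motif has \emph{spine} vertices $v_1,\dots,v_\ell$, a \emph{tip} $v_{\ell+1}$, and $M=\lceil r-1\rceil$ \emph{anchors}. For $t\in[\ell]$, join $v_t$ to $v_{t+1}$, and join $v_t$ to the first
\[
f_t=\lceil(r-1)t\rceil-\lceil(r-1)(t-1)\rceil\le M
\]
anchors. As in~\cite{CGV25}, we call the latter edges fasteners. The motif has $r\ell$ edges in total.

\begin{proposition}\label{prop:balance}
For every $O\subseteq[\ell]$, at least $r|O|$ edges of the motif meet $\{v_t:t\in O\}$.
\end{proposition}

\begin{proof}
Distinct maximal intervals of $O$ meet disjoint sets of edges, so we may assume $O=\{a,\dots,b\}$. This set meets $|O|+\ind{a>1}$ path edges. It also meets $\lceil(r-1)b\rceil-\lceil(r-1)(a-1)\rceil\ge(r-1)|O|-\ind{a>1}$ fasteners.
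\end{proof}

\subsection{Counting the motif}

We first turn the observations into real weights. For $\lambda\in(0,1]$ and $L\in[1,K]$, a \emph{$(\lambda,L)$-score} is a function $g$ with
\[
\E_Qg=0,\qquad\E_Pg=1,\qquad|g|\le\frac1\lambda,\qquad\E_Pg^2\le\frac1\lambda,\qquad\E_Qg^2\le\frac1{\lambda L}.
\]

\begin{lemma}\label{lem:score}
If $P\neq Q$, then for every $\alpha\in[1,2]$ there is a $(\lambda,L)$-score with $\lambda L^{\alpha-1}\ge I_\alpha(K)/(18\log n)$.
\end{lemma}

Fix a vertex $j$, \emph{anchor sets} $A_1,\dots,A_M$ of size $D$, and \emph{blocks} $V_1,\dots,V_\ell$ of size $N$, all pairwise disjoint. Write $\bar g(i,A)=|A|^{-1}\sum_{a\in A}g(Y_{ia})$. With the convention $i_{\ell+1}=j$, the motif count is
\begin{equation}\label{eq:R}
R_j=\frac1{(N\tau)^\ell}\sum_{i_1\in V_1,\dots,i_\ell\in V_\ell}\ \prod_{t=1}^\ell\Big[g(Y_{i_ti_{t+1}})\prod_{b=1}^{f_t}\bar g(i_t,A_b)\Big].
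\end{equation}
It can be computed with $\ell$ matrix-vector products.

\begin{proposition}\label{prop:variance}
Let $g$ be a $(\lambda,L)$-score with $L^r\ge K$. Put $F=1+1/(D\lambda)$ and $\eta=DF^r/(N\tau)$. Conditionally on $\theta_j$ and on the event that all anchor sets lie in $\cC$, the count $R_j$ has mean $\theta_j$ and variance at most $(1+2\eta)^\ell-1$.
\end{proposition}

The algorithm tries all anchor sets, thresholds these counts, and keeps the best of the resulting candidates. It is described in Section~\ref{sec:algo}.

\begin{theorem}\label{thm:upper}
Let $P,Q$ be arbitrary and $\alpha\in[1,2]$. If $\Delta_\alpha\ge C\log^5n$, there is an algorithm that outputs $\cC$ with probability at least $1-1/n$ and runs in time
\[
n^{\,C\lceil D_\alpha\rceil\log n/\log\Delta_\alpha}.
\]
For $\alpha=2$, time $O(n^2)$ suffices.
\end{theorem}

\subsection{Lower bound and phase diagram}

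\begin{theorem}\label{thm:lower}
Let $P,Q$ be arbitrary, $\alpha\in[1,2]$ and $D\ge1$. If $(D\vee D_\alpha)\,I_\alpha(K^2)\le c$, then
\[
\Corr_D^2\le2\tau^2+C\,\bar\Delta_\alpha\,\tau^\alpha .
\]
\end{theorem}

For $D\le D_\alpha$ the hypothesis is simply $\bar\Delta_\alpha\le c$. By~\eqref{eq:compare}, the two theorems therefore locate the transition within a factor $\log^5n$ whenever $k^2\pi=o(D_\alpha)$. On the polynomial scale they give the following statement.

\begin{corollary}\label{cor:main}
Fix $\epsilon>0$ and $\delta\ge0$, and assume $n^\delta\le k=o(n)$. Let $\alpha=2\wedge\log_K(n^{1-\delta})$.
\begin{enumerate}
\item If $\Delta_\alpha\ge n^\epsilon$, exact recovery is possible in time $n^{O(n^\delta)}$, which is polynomial for $\delta=0$.
\item If $\Delta_\alpha\le n^{-\epsilon}$ and $k^2\pi\le n^{\delta-\epsilon}$, degree $n^{\delta+\epsilon/2}$ fails.
\end{enumerate}
\end{corollary}

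For Gaussian weights with $\mu\le1$, all the quantities $I_\alpha(B)$ are of order $\mu^2$, and we find again the known critical degree $\mu^{-2}$. In the next two examples the order of the divergence matters. To our knowledge, the lower bound in the first and the threshold in the second are new.

\begin{corollary}[Planted dense subgraph]\label{cor:pds}
Let $k=n^y$, $P=\mathrm{Ber}(n^{-a})$ and $Q=\mathrm{Ber}(n^{-b})$, with fixed $y\in(0,1)$ and $0<a<b$. Assume $yb<a<y$ and $2y+b-2a<1$, and set
\[
\delta^*=\frac{a-yb}{1-y+a-b}.
\]
For $\delta>\delta^*$, exact recovery is possible in time $n^{O(n^\delta)}$. For $\delta<\delta^*$, degree $n^\delta$ fails.
\end{corollary}

\begin{corollary}[Submatrix localization with missing entries]\label{cor:missing}
Let $k=n^y$, with fixed $0<y<1/2$ and $0<a<y/(1+y)$. Suppose that each entry is observed independently with probability $n^{-a}$. Observed entries have law $\mathcal N(\sqrt{2\beta\log n},1)$ in the community and $\mathcal N(0,1)$ elsewhere. Set
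\[
\beta^*=a(1-y)^2/y.
\]
For $\beta>\beta^*$, exact recovery is possible in polynomial time. For $\beta<\beta^*$, degree $n^\epsilon$ fails for some $\epsilon>0$.
\end{corollary}

In this last model, condition~\eqref{eq:chi2} requires $\beta\ge(1+a-2y)/2$. That value stays bounded away from zero as $a\to0$, whereas $\beta^*\to0$.

\paragraph{The case that is not covered.}
By~\eqref{eq:compare}, the two theorems can leave a polynomial gap only if $D_\alpha/k^2\lesssim\pi\lesssim1/k$, up to logarithms. In this range some members, but few, carry an entry with likelihood ratio above $K$. We do not determine the threshold there, and it is not given by $\Delta_\alpha$ in general.

For example, take $k=n^{2/5}$, $Q=\mathcal N(0,1)$ and $P=(1-\pi)\mathcal N(\mu,1)+\pi\delta_\star$, where $\star$ is an extra symbol, $\mu^2=n^{-1/10}$ and $\pi=n^{-1/2}$. At $\alpha=\log_Kn$, the ratio $\Delta_\alpha$ is of order $\mu^2+k\pi$, that is, $n^{-1/10}$. However, the entries equal to $\star$ expose about $n^{3/10}$ members. Since $n^{3/10}\mu^2\gg\log n$, averaging over these members classifies every other vertex in polynomial time.

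\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Proof of Lemma~\ref{lem:score}}

Partition the space into the sets $\{L\le K\wedge(1\vee p/q)<2L\}$, where $L\le K$ is a power of two. There are at most $1+\log_2K\le3\log n$ such sets. For one of them, say $E$, the number $m=\int_E(p-q)^2/(p\vee q)\le2$ satisfies
\[
m(2L)^{\alpha-1}\ge I_\alpha(K)/(3\log n).
\]
Let $g_0=\mathbf 1_E\,(p-q)/(p\vee q)$. Then $|g_0|\le1$, $\E_Pg_0-\E_Qg_0=m$ and $\E_Pg_0^2\le m$. Also $\E_Qg_0^2\le m/L$, because $p\vee q\ge Lq$ on $E$.

The function $g=(g_0-\E_Qg_0)/m$ thus satisfies $|g|\le2/m$, $\E_Pg^2\le1+1/m\le3/m$ and $\E_Qg^2\le1/(mL)$. It is an $(m/3,L)$-score, and the lemma follows from $2^{\alpha-1}\le2$. \qed

\subsection{Proof of Proposition~\ref{prop:variance}}

Given $\theta$, distinct factors in~\eqref{eq:R} involve disjoint sets of entries, so they are independent. A factor has mean $1$ if all its vertices are members, and mean $0$ otherwise.

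\paragraph{Mean.}
The term indexed by $(i_1,\dots,i_\ell)$ has conditional mean $\theta_j\prod_t\theta_{i_t}$. Averaging over the labels in the blocks gives $\theta_j$.

\paragraph{Variance.}
The second moments of the factors obey the following bounds, where we use $1/\lambda\le DF$.
\begin{center}
\begin{tabular}{l|cc}
 & all vertices in $\cC$ & otherwise\\ \hline
fastener $\bar g(i,A)$ & $F$ & $F/L$\\
path edge $g(Y_{ii'})$ & $DF$ & $DF/L$
\end{tabular}
\end{center}
Expand $R_j^2$ as a sum over pairs of sequences $(i_t),(i'_t)$, and let $U=\{t\in[\ell]:i_t=i'_t\}$. At most $N^{2\ell-|U|}$ pairs have a given $U$. An edge of the motif yields a squared factor exactly when it meets no spine vertex with index outside $U$. Proposition~\ref{prop:balance}, applied to $[\ell]\setminus U$, shows that there are at most $r\ell-r(\ell-|U|)=r|U|$ such edges. At most $|U|$ of them are path edges.

The conditional expectation of the product vanishes unless every factor that involves a non-member is squared. In particular, the unshared vertices must all be members. Let $O\subseteq U$ index the shared spine vertices that are non-members. This label pattern has probability at most $\tau^{2\ell-|U|-|O|}$. If its contribution is nonzero, Proposition~\ref{prop:balance} shows that at least $r|O|$ of the squared factors gain a factor $1/L$. The total contribution of $(U,O)$ is therefore at most
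\[
\frac{N^{2\ell-|U|}\tau^{2\ell-|U|-|O|}}{(N\tau)^{2\ell}}\;D^{|U|}F^{r|U|}L^{-r|O|}
=\eta^{|U|}\Big(\frac K{L^r}\Big)^{|O|}\le\eta^{|U|}.
\]
The pairs with $U=\emptyset$ contribute at most $\theta_j^2$. Hence the variance is at most $\sum_{U\ne\emptyset}(2\eta)^{|U|}=(1+2\eta)^\ell-1$. \qed

\subsection{The algorithm and its analysis}\label{sec:algo}

Let $g$ be the score of Lemma~\ref{lem:score}. Put $D=\lceil D_\alpha\rceil$ and $\Lambda=D_\alpha\lambda L^{\alpha-1}$. Since $L\le K$,
\begin{equation}\label{eq:Lambda}
k\lambda\ge\Lambda\ge\frac{\Delta_\alpha}{18\log n}\ge\frac C{18}\log^4n .
\end{equation}
We take $C$ large, which also forces $n$ to be large. Split $[n]$ into three parts of nearly equal size. By Chernoff's bound, with probability at least $1-n^{-2}$, each part contains at least $k/10$ members and $3k/4\le|\cC|\le5k/4$.

We will use the following form of Bernstein's inequality. If $\xi_1,\dots,\xi_d$ are independent and centered, with variances at most $1/\lambda$ and $|\xi_i|\le2/\lambda$, then
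\begin{equation}\label{eq:bernstein}
\mathbb P(\xi_1+\dots+\xi_d\ge d/2)\le\exp(-3\lambda d/32).
\end{equation}

\medskip\noindent\underline{Step 1: it suffices to produce a list that contains $\cC$.}
For $S\subseteq[n]$, let
\[
\Phi(S)=\sum_{\{i,i'\}\subseteq S}\big(g(Y_{ii'})-1/2\big).
\]
Condition on $\theta$, and let $|S\triangle\cC|=u\ge1$. Let $d$ be the number of pairs contained in exactly one of $S$ and $\cC$. The larger of the two sets has at least $u/2$ elements outside the other, so $d\ge u(|\cC|-1)/4\ge uk/8$.

The difference $\Phi(\cC)-\Phi(S)$ is a sum of $d$ independent terms of mean $1/2$. By~\eqref{eq:bernstein} and~\eqref{eq:Lambda}, it is nonpositive with probability at most $n^{-4u}$. There are at most $n^u$ sets $S$ for each $u$. So $\cC$ is the unique maximizer of $\Phi$ with probability at least $1-n^{-2}$. The algorithm returns the element of its list with the largest value of $\Phi$.

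\medskip\noindent\underline{Step 2: construction of the list.}
We classify the vertices $j$ of the first part, taking anchor sets in the second part and blocks in the third. We then rotate the roles of the parts. Each choice of anchor sets for the three rotations gives one candidate, and the list consists of all these candidates.

For the analysis of one rotation, condition on the labels of the second part, and fix anchor sets made of its members. We show that there are enough members to do so, and that each $j$ is then misclassified with probability at most $n^{-3}$.

\smallskip\noindent\textbf{Case (i): $D\lambda\ge32\log n$.}
Use one anchor set $A$ of size $\lceil32\log n/\lambda\rceil$. This size is at most $D$, and at most $k/10$ by~\eqref{eq:Lambda}. Declare $j$ a member if $\bar g(j,A)\ge1/2$. By~\eqref{eq:bernstein}, the error probability is at most $n^{-3}$.

\smallskip\noindent\textbf{Case (ii): $D\lambda<32\log n$.}
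In this case
\[
L\ge L^{\alpha-1}\ge\frac{\Lambda}{32\log n}\ge\sqrt{\Delta_\alpha}.
\]
Let $\ell=\lceil\log n\rceil$ and $r_0=\log K/\log L\ge1$. Let $r$ be the smallest multiple of $1/\ell$ with $r\ge r_0$, so that $L^r\ge K$. The number of anchor sets satisfies
\begin{equation}\label{eq:M}
M\le r_0+1\le3\log n/\log\Delta_\alpha .
\end{equation}
Moreover $D\le32k\log n/\Lambda$ by~\eqref{eq:Lambda}, and hence $MD\le k/10$.

Let $J=\lceil24\log n\rceil$. In the third part, form $J$ disjoint groups of $\ell$ blocks, each block having the same size $N\ge n/(6J\ell)$. Each group gives a count~\eqref{eq:R}. Declare $j$ a member if the median of these $J$ counts is at least $1/2$.

We now bound $\eta$. We have $F\le33\log n/(D\lambda)$. We also have $F\le n$ by~\eqref{eq:Lambda}, so $F^{r-r_0}\le n^{1/\ell}\le3$. Since $r_0\ge1$, $D\ge D_\alpha$ and $k/D_\alpha=L^{(\alpha-1)r_0}$,
\[
\frac Dk(D\lambda)^{-r_0}\le\frac{D_\alpha}k(D_\alpha\lambda)^{-r_0}=\Lambda^{-r_0}.
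\]
These bounds give
\[
\eta\ell\le18J\ell^2\Big(\frac{33\log n}\Lambda\Big)^{r_0}\le\frac{C'\log^4n}{\Lambda}\le\frac1{40}.
\]
By Proposition~\ref{prop:variance}, each count has variance at most $1/16$. It therefore satisfies $|R_j-\theta_j|<1/2$ with probability at least $3/4$. The $J$ counts are independent given $\theta_j$. By Hoeffding's inequality, the median errs with probability at most $\exp(-J/8)\le n^{-3}$.

\smallskip
A union bound shows that the algorithm returns $\cC$ with probability at least $1-1/n$. The list has at most $n^{3D(M\vee1)}$ elements in Case (ii) and $n^{3D}$ in Case (i). Each is computed in polynomial time. The bound on the running time follows from~\eqref{eq:M} and $\Delta_\alpha\le n$.

\medskip\noindent\underline{Step 3: the faster algorithm for $\alpha=2$.}
Here $\Lambda=k^2\lambda L/n$. Given $\theta$, the row sum $k^{-1}\sum_{i\ne j}g(Y_{ij})$ has mean $0$ if $j\notin\cC$, and mean at least $2/3$ if $j\in\cC$. Its variance is at most $k^{-2}(2k/\lambda+n/(\lambda L))\le3/\Lambda$, and its terms are bounded by $1/(k\lambda)\le1/\Lambda$. By Bernstein's inequality, thresholding at $1/3$ misclassifies $j$ with probability at most $\exp(-c\Lambda)\le n^{-3}$. \qed

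\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We construct a random variable $W$, depending on both $\theta$ and $Y$, such that
\begin{equation}\label{eq:dual}
\E[Wf(Y)]=\E[\theta_1f(Y)]\quad\text{for every $f$ of coordinate degree at most $D$.}
\end{equation}
The Cauchy--Schwarz inequality then gives $\Corr_D^2\le\E W^2$.

The certificate $W$ is a sum over connected graphs containing vertex $1$. If each term is supported on the event that none of its vertices is a member, every edge costs a $\chi^2$ divergence. This is in essence the certificate of~\cite{SW25}, and it corresponds to $\alpha=2$. An edge between two members costs only a squared Hellinger distance, but requiring a vertex to be a member costs a factor $K$. We choose between the two options by maximizing a supermodular function. Throughout, we write $I=I_\alpha(K^2)$.

\subsection{Notation and preliminaries}

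Let $t^*=\lceil2\log_2K\rceil$. Partition the space into
\[
E_0=\{p/q\le2\},\qquad E_t=\{2^t<p/q\le2^{t+1}\}\ \ (0<t<t^*),\qquad E_{t^*}=\{p/q>2^{t^*}\}.
\]
Put $m_t=\int_{E_t}(p-q)^2/(p\vee q)$ and $b_t=\int_{E_t}(p-q)$. Since $2^{t^*}<2K^2$,
\begin{equation}\label{eq:sum:types}
\sum_tm_t\,2^{t(\alpha-1)}\le2I .
\end{equation}
The hypothesis gives $I\le1/2$, so $\int|p-q|\le\sqrt{2I}\le1$. Hence the probability density $\rho=(p\wedge q)/\int(p\wedge q)$ satisfies $\rho\le2(p\wedge q)$. Define
\[
h_t=(p-q)\mathbf 1_{E_t}-b_t\rho .
\]
Then $\int h_t=0$ for each $t$, and $\sum_th_t=p-q$. For $t<t^*$, the function $h_t$ vanishes where $q=0$. For $t>0$, it vanishes where $p=0$. We set $0/0=0$.

\begin{lemma}\label{lem:gram}
For all real numbers $x_t$,
\[
\int\frac1q\Big(\sum_{t<t^*}x_th_t\Big)^2\le12\sum_{t<t^*}x_t^2m_t2^t,\qquad
\int\frac1p\Big(\sum_{t>0}x_th_t\Big)^2\le12\sum_{t>0}x_t^2m_t .
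\]
\end{lemma}

\begin{proof}
We have $b_t^2\le m_t\int_{E_t}(p\vee q)$, so $(\sum x_tb_t)^2\le2\sum x_t^2m_t$. Both $\int\rho^2/q$ and $\int\rho^2/p$ are at most $2$. Moreover, $\int_{E_t}(p-q)^2/q\le2^{t+1}m_t$ for $t<t^*$, and $\int_{E_t}(p-q)^2/p=m_t$ for $t>0$. The lemma follows from the disjointness of the sets $E_t$ and the inequality $(u-v)^2\le2u^2+2v^2$.
\end{proof}

\subsection{Cores and shells}

A \emph{typed graph} is a graph $T$ on $[n]$ in which each edge $e$ carries a type $t_e\in\{0,\dots,t^*\}$. Inclusions between typed graphs preserve types. For $A\subseteq[n]$, let
\[
w_T(A)=\sum_{e\in T,\ e\subseteq A}t_e-|A|\log_2K .
\]
This function is supermodular: $w_T(A\cup B)+w_T(A\cap B)\ge w_T(A)+w_T(B)$. The union of two maximizers is therefore a maximizer. Let $\core(T)$ be the largest one.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(i)] If $T\subseteq T'$, then $\core(T)\subseteq\core(T')$.
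\item[(ii)] Deleting edges that have type $0$, or are not contained in $\core(T)$, does not change the core.
\item[(iii)] $\core(T)\subseteq V(T)$, and $\core(T)$ is the union of the cores of the connected components of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A=\core(T)$ and $A'=\core(T')$. Then
\[
w_{T'}(A\cup A')-w_{T'}(A')\ge w_T(A\cup A')-w_T(A')\ge w_T(A)-w_T(A\cap A')\ge0,
\]
so $A\subseteq A'$.

(ii) The deletion preserves the value of $\core(T)$ and increases no other value. So $\core(T)$ remains a maximizer, and by (i) it is still the largest.

(iii) Isolated vertices have negative weight, and $w_T$ is additive over components.
\end{proof}

For $X\subseteq[n]$, let $T_X$ be the set of typed edges of $T$ that meet $X$. Consider a pair $(X,G)$, where $G$ is a typed graph all of whose edges meet $X$. Its \emph{boundary} is
\[
\partial=(V(G)\cup\{1\})\setminus X .
\]
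We call $(X,G)$ a \emph{shell} if either $X=\emptyset$ (so that $G=\emptyset$ and $\partial=\{1\}$), or $1\in X$, the graph induced by $G$ on $X$ is connected, and
\begin{equation}\label{eq:light}
\sum_{e\in G,\ e\subseteq X'\cup\partial}t_e<|X'|\log_2K\qquad\text{for every nonempty }X'\subseteq X .
\end{equation}
Taking $X'=e\cap X$ shows that no edge $e$ of a shell has type $t^*$.

\begin{lemma}\label{lem:shell}
For every typed graph $T$, exactly one shell $(X,G)$ satisfies $T_X=G$ and $\partial\subseteq\core(T\setminus G)$.
\end{lemma}

\begin{proof}
\emph{Existence.} Let $A=\core(T)$. If $1\in A$, take $X=\emptyset$. Otherwise, delete the vertices of $A$ from $T$, and let $X$ be the vertex set of the component of $1$. In both cases put $G=T_X$. Then $\partial\subseteq A$, and $\core(T\setminus G)=A$ by Lemma~\ref{lem:core}(ii). For nonempty $X'\subseteq X$, the left side of~\eqref{eq:light} minus its right side equals $w_T(A\cup X')-w_T(A)$. This is negative because $A$ is the largest maximizer.

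\emph{Uniqueness.} Let $(X,G)$ be a shell with the two properties. If a set $B$ meets $X$, then~\eqref{eq:light} with $X'=B\cap X$ gives $w_T(B)<w_T(B\setminus X)$. Hence $A\cap X=\emptyset$. Also $\partial\subseteq A$, by Lemma~\ref{lem:core}(i). If $X=\emptyset$, this says that $1\in A$. Otherwise $X$ is connected in $T$, contains $1$, avoids $A$, and has all its outside neighbours in $A$. In both cases $X$ is the set constructed above.
\end{proof}

We next expand the condition on the core by inclusion-exclusion. For a vertex set $\partial$ and a typed graph $S$, let
\[
c_\partial(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\ind{\partial\subseteq\core(S')} .
\]
Then $|c_\partial(S)|\le2^{|S|}$, and $\ind{\partial\subseteq\core(T)}=\sum_{S\subseteq T}c_\partial(S)$ for every typed graph $T$.

\begin{lemma}\label{lem:mobius}
If $c_\partial(S)\ne0$, then all edges of $S$ have positive type, $\partial\subseteq V(S)$, every component of $S$ meets $\partial$, and $w_S(V(S))\ge0$.
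\end{lemma}

\begin{proof}
Call $S'\subseteq S$ a witness if $\partial\subseteq\core(S')$. By Lemma~\ref{lem:core}(i), any graph between a witness and $S$ is a witness. Since $c_\partial(S)\neq0$, a witness exists, and so $\partial\subseteq V(S)$.

Suppose that an edge $e\in S$ lies in no minimal witness. Then adding or removing $e$ never changes whether a graph is a witness, and the terms of $c_\partial(S)$ cancel in pairs. Hence $S$ is the union of its minimal witnesses.

By Lemma~\ref{lem:core}(ii) and (iii), a minimal witness $S'$ has only positive types, satisfies $V(S')=\core(S')$, and has no component disjoint from $\partial$. These three properties pass to the union, the second by Lemma~\ref{lem:core}(i). Finally, $V(S)=\core(S)$ gives $w_S(V(S))\ge w_S(\emptyset)=0$.
\end{proof}

Call a triple $(X,G,S)$ \emph{admissible} if $(X,G)$ is a shell, $V(S)\cap X=\emptyset$, and $c_\partial(S)\ne0$, where $\partial$ is the boundary of the shell. By Lemma~\ref{lem:shell}, every typed graph $T$ satisfies
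\begin{equation}\label{eq:unity}
\sum_{(X,G,S)\ \text{admissible}}c_\partial(S)\,\ind{T_X=G}\,\ind{S\subseteq T}=1 .
\end{equation}
For an admissible triple, Lemma~\ref{lem:mobius} shows that $G\cup S$ is either empty, or connected and contains vertex $1$. It also shows that
\begin{equation}\label{eq:split}
V(G\cup S)\cup\{1\}\ \text{ is the disjoint union of $X$ and $V(S)$.}
\end{equation}

\subsection{The certificate}

For an admissible triple, define
\[
W_{X,G,S}=\prod_{i\in X}\frac{\tau(1-\theta_i)}{1-\tau}\ \prod_{i\in V(S)}\theta_i\ \prod_{e\in G}\frac{h_{t_e}}{q}(Y_e)\ \prod_{e\in S}\frac{h_{t_e}}{p}(Y_e).
\]
Let $W=\sum c_\partial(S)\,W_{X,G,S}$, where the sum runs over the admissible triples with $|G|+|S|\le D$.

We check~\eqref{eq:dual}. By linearity and density, it is enough to consider $f=\prod_{e\in T_0}\phi_e(Y_e)$, where $T_0$ is an untyped graph with at most $D$ edges, each $\phi_e$ is bounded, and $\E_Q\phi_e=0$. For $e=\{i,j\}$,
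\[
\E[\phi_e(Y_e)\mid\theta]=\theta_i\theta_j\sum_t\int\phi_eh_t .
\]
Write $v_0=|V(T_0)\cup\{1\}|$. For a typed version $T$ of $T_0$, write $\phi(T)=\prod_{e\in T}\int\phi_eh_{t_e}$. Then
\begin{equation}\label{eq:target}
\E[\theta_1f]=\tau^{v_0}\sum_T\phi(T).
\end{equation}

Now fix an admissible triple. Condition on a value of $\theta$ that equals $0$ on $X$ and $1$ on $V(S)$, since $W_{X,G,S}$ vanishes otherwise. The entries on $G$ then have law $Q$, and those on $S$ have law $P$. The conditional expectation of $W_{X,G,S}f$ factorizes over edges:
\begin{itemize}
\item an edge of $G\cup S$ outside $T_0$ contributes $\int h_{t_e}=0$;
\item an edge of $G\cup S$ in $T_0$ contributes $\int\phi_eh_{t_e}$;
\item any other edge $e=\{i,j\}$ of $T_0$ contributes $\theta_i\theta_j\sum_t\int\phi_eh_t$, which is zero if $e$ meets $X$.
\end{itemize}
Here we used that $G$ has no edge of type $t^*$ and $S$ has no edge of type $0$.

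The product is thus zero unless all edges of $G\cup S$ lie in $T_0$ and all edges of $T_0$ that meet $X$ lie in $G$. In that case, by~\eqref{eq:split}, each vertex of $V(T_0)\cup\{1\}$ either lies in $X$ or is required to be a member. Either way, it contributes a factor $\tau$ when we average over $\theta$. Therefore
\[
\E[W_{X,G,S}f]=\tau^{v_0}\sum_T\phi(T)\,\ind{T_X=G}\,\ind{S\subseteq T}.
\]
Multiply by $c_\partial(S)$ and sum. The restriction $|G|+|S|\le D$ removes no nonzero term. So~\eqref{eq:unity} and~\eqref{eq:target} give~\eqref{eq:dual}.

\subsection{Norm of the certificate}

Group the terms of $W$ according to $X$ and to the untyped graph $H$ underlying $G\cup S$. This gives $W=\sum_{H,X}W_{H,X}$.

\paragraph{Orthogonality.}
If $H\ne H'$, some edge belongs to only one of the two graphs. Given any $\theta$ for which both terms are nonzero, the factor of that edge is centered and independent of all other factors. If $H=H'$ and $X\ne X'$, then by~\eqref{eq:split} the terms are supported on disjoint values of $\theta$. Hence $\E W^2=\sum_{H,X}\E W_{H,X}^2$.

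\paragraph{Contribution of one graph.}
For $H=\emptyset$, the only admissible triple is $(\{1\},\emptyset,\emptyset)$. It contributes $\tau^2/(1-\tau)\le2\tau^2$.

Let $H\ne\emptyset$ have $v$ vertices. The pair $(H,X)$ determines the edges of $G$ and of $S$, so only their types vary. Lemma~\ref{lem:gram} bounds the Gram matrix at each edge by a diagonal matrix, and such bounds are preserved by tensor products. It follows that
\[
\E W_{H,X}^2\le(2\tau^2)^{|X|}\,\tau^{v-|X|}\,12^{|H|}\sum_{\text{admissible types}}c_\partial(S)^2\prod_{e\in H}m_{t_e}\prod_{e\in G}2^{t_e}.
\]
By~\eqref{eq:light} with $X'=X$, we have $\tau^{|X|}\prod_{G}2^{t_e}\le1$. By Lemma~\ref{lem:mobius}, we have $\tau^{v-|X|}\prod_S2^{t_e}\ge1$. Since $0\le\alpha-1\le1$, these two facts give
\[
\tau^{|X|}\prod_{e\in G}2^{t_e}\le\Big(\tau^{|X|}\prod_{e\in G}2^{t_e}\Big)^{\alpha-1}\le\Big(\tau^v\prod_{e\in H}2^{t_e}\Big)^{\alpha-1}.
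\]
We now use $c_\partial(S)^2\le4^{|H|}$, sum over all types with~\eqref{eq:sum:types}, and note that $\sum_X2^{|X|}\le3^v$. This yields
\begin{equation}\label{eq:one:graph}
\sum_X\E W_{H,X}^2\le(3\tau^\alpha)^v(96I)^{|H|}.
\end{equation}

\paragraph{Summing over graphs.}
Consider the connected graphs that contain vertex $1$, have $j\ge1$ other vertices, and have $j+x\le D$ edges, where $x\ge0$. With $\mathrm e$ denoting Euler's number, their number is at most
\[
\binom nj\binom{j^2}{j+x}\le\Big(\frac{\mathrm en}j\Big)^j(\mathrm ej)^{j+x}\le(\mathrm e^2n)^j(\mathrm eD)^x .
\]
Combining this count with~\eqref{eq:one:graph} and $n\tau^\alpha=D_\alpha$, we obtain
\[
\E W^2\le2\tau^2+3\tau^\alpha\sum_{j\ge1}(288\,\mathrm e^2D_\alpha I)^j\sum_{x\ge0}(96\,\mathrm eDI)^x .
\]
For $c=1/4400$, both ratios are at most $1/2$. Since $D_\alpha I=\bar\Delta_\alpha$, the right side is at most $2\tau^2+C\bar\Delta_\alpha\tau^\alpha$. \qed

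\section{Proof of the corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The assumption $n^\delta\le k$ gives $\alpha\ge1$. We have $D_\alpha\ge n^\delta$, with equality unless $\alpha=2$. The first claim follows from Theorem~\ref{thm:upper}, since $\log n/\log\Delta_\alpha\le1/\epsilon$.

For the second, \eqref{eq:compare} gives $\bar\Delta_\alpha\le2n^{-\epsilon}$. With $D=n^{\delta+\epsilon/2}$ we get $(D\vee D_\alpha)I_\alpha(K^2)\le2n^{-\epsilon/2}$, so Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pds}]
The assumptions imply $0<y-a<1-y+a-b$. In particular $b-a<1-y$, so the likelihood ratio is at most $K$. Up to constant factors,
\[
\Delta_\alpha=\bar\Delta_\alpha=n^{\,y-a-(\alpha-1)(1-y+a-b)}.
\]
The exponent is strictly decreasing in $\alpha$, and it vanishes at $\alpha^*=1+(y-a)/(1-y+a-b)\in(1,2)$. A direct computation gives $D_{\alpha^*}=n^{\delta^*}$. It remains to apply Theorem~\ref{thm:upper} with $\alpha$ slightly below $\alpha^*$, and Theorem~\ref{thm:lower} with $\alpha$ slightly above $\alpha^*$.
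\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:missing}]
A missing entry is an outcome with the same probability under $P$ and $Q$, so it does not contribute to $I_\alpha$. Take $\alpha=1/(1-y)$. Then $D_\alpha=1$ and $\beta^*\alpha(\alpha-1)=a$. Let $\mu=\sqrt{2\beta\log n}$. An observed value $z$ has likelihood ratio $\exp(\mu z-\mu^2/2)$.

The integrand of $I_\alpha(K^2)$ is at most $q\,(1\vee p/q)^\alpha$. Hence $\bar\Delta_\alpha\le n^{-a}(1+n^{\beta\alpha(\alpha-1)})$. This is polynomially small for $\beta<\beta^*$, and Theorem~\ref{thm:lower} applies.

Now let $\beta>\beta^*$. The assumption $a<y/(1+y)$ is equivalent to $(2\alpha-1)\beta^*<1-y$. Choose $\beta'\in(\beta^*,\beta]$ with $(2\alpha-1)\beta'<1-y$. The event $\{z\ge\mu+(\alpha-1)\sqrt{2\beta'\log n}\}$ has probability $n^{-\beta'(\alpha-1)^2+o(1)}$ under $\mathcal N(\mu,1)$. On this event the likelihood ratio is at least $n^{(2\alpha-1)\beta'}$, and this number is smaller than $K$. Therefore
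\[
\Delta_\alpha\ge n^{-a-\beta'(\alpha-1)^2+(\alpha-1)(2\alpha-1)\beta'+o(1)}=n^{-a+\beta'\alpha(\alpha-1)+o(1)} .
\]
The exponent is positive, so Theorem~\ref{thm:upper} gives a polynomial-time algorithm.
\end{proof}

\end{document}
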